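# The model complexity of Riemannian radial distributions on compact symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk for the location of a Riemannian radial distribution on a compact irreducible symmetric space. The constants are universal: they do not depend on the space, the temperature or the sample size. For the Riemannian Gaussian $e^{-\beta d^2(x,\alpha)}$ on a space of dimension $m$ and Ricci curvature $\kappa$, the squared risk from $n\ge1$ samples is of order
$$\min\Big\{\frac m\kappa,\ \frac{m(\beta+\kappa)}{n\beta^2}\Big\}.$$
We prove the corresponding formula for all profiles between the Laplacian and the Gaussian. It covers every simply connected irreducible space of compact type, and the irreducible projective spaces, Grassmannians and rotation groups. For two families of quotients it is proved modulo the finite center. The proof rests on an entropy inequality that identifies the location globally, and on a lower bound for the volume of geodesic balls that matches Gaussian concentration.

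## 1 Introduction

Directions, axes, planar shapes, subspaces and rotations are points of compact symmetric spaces. Chen (2024) proposed to model such data by Riemannian radial distributions, with density
$$f_\alpha(x)\propto e^{-\phi(d(x,\alpha))}.$$
That paper shows that the maximum likelihood estimator (MLE) of $\alpha$ has error $O(n^{-1/2}\log n)$, and proves an $n^{-1/2}$ lower bound on simply connected spaces. Both results hold for large $n$, with unspecified constants that depend on the space and on $\phi$. The dependence on dimension, called the *model complexity*, is obtained only for von Mises–Fisher distributions on spheres. Two problems are left open there: the tight model complexity of general radial distributions, and lower bounds on spaces that are not simply connected.

We address both problems on compact irreducible spaces. Let $\mathcal M$ have dimension $m$ and Ricci curvature $\kappa$. Suppose that $\phi'$ is positive and nondecreasing and that $\phi'(r)/r$ is nonincreasing. Let $r_*$ be the largest $r\le\sqrt{m/\kappa}$ with $r\phi'(r)\le m$. Our main result, Theorem 6.1, states that for every $n\ge1$,
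$$\inf_{\hat\alpha}\sup_\alpha \mathbb E\,d(\hat\alpha,\alpha)\ \asymp\ \min\Big\{\sqrt{\frac m\kappa},\ \frac{m}{\phi'(r_*)\sqrt n}\Big\},\tag{1.1}$$
with universal constants. For the two families of *intermediate* quotients listed in Section 2.2, we prove (1.1) only with $d$ taken modulo the center.

Thus geometry enters through $m$ and $\kappa$ alone. For a Gaussian with $\beta\le\kappa$, consistent estimation relative to the diameter is possible exactly when $n\gg(\kappa/\beta)^2$, whatever the dimension.

The difficulty is the upper bound at high temperature. The data then fill the whole manifold, the likelihood is neither smooth nor concave, and $n$ may be much smaller than $m$. The proof has three parts.

- **Identifiability.** The Kullback–Leibler divergence between two translates of an isotropic density is at least its entropy times an explicit squared distance (Theorem 3.4).
- **Volume of balls.** The distance to a point has a lower tail as heavy as Gaussian concentration permits (Theorem 3.5). The entropy is therefore as large as the logarithmic Sobolev inequality permits, which makes the first inequality sharp.
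- **Estimation.** A heat-smoothed MLE locates $\alpha$ roughly from a small batch. An extrinsic mean of the batch estimates attains the rate, and a final test resolves the center.

The closest later result that we know is by Chen, Tan, Huang, Zhu and Sun (2026). They obtain Hellinger rates for mixture models with explicit dependence on dimension, for sufficiently large $n$ and up to logarithms. Finite-sample bounds for Fréchet means in positive curvature require extendible geodesics (Le Gouic et al., 2023) or support in a convex domain (Boukhateb, Brunel and Stromme, 2026; Schötz, 2026), so they do not apply here. For unrestricted distributions, Hundrieser, Eltzner and Huckemann (2024) show that Fréchet means cannot be estimated uniformly well.

Several of our tools are adapted from elsewhere. Theorem 3.4 uses the heat flow method of Stam (1959) and Carlen, Lieb and Loss (2004). Its contraction step is close to the curvature criterion of Caputo, Münch and Salez (2024). The smoothing argument is PAC-Bayesian (Catoni, 2007), the averaging step uses extrinsic means (Bhattacharya and Patrangenaru, 2003), and the lower bound is of van Trees type (see Jupp, 2010).

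### 1.1 Organization

Section 2 collects the geometry. Section 3 studies radial distributions. Sections 4 and 5 prove the upper and lower bounds, and Section 6 combines them. Section 7 concludes. Computations that depend on the root system are in the Appendix.

## 2 Preliminary

The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, are universal. Estimators may be randomized.

### 2.1 Compact symmetric spaces

We use the following standard facts (Helgason, 1984, 2001; Loos, 1969; Sakai, 1977).

Throughout, $\mathcal M$ is a connected symmetric space whose universal cover is compact and irreducible. It has dimension $m\ge2$ and constant Ricci curvature $\kappa>0$. Let $\mu$ be the normalized volume, and put
$$r_0=\sqrt{m/\kappa},\qquad \operatorname{Ent}(f)=\int f\log f\,d\mu .$$

Let $G$ be the identity component of the isometry group, $K$ the stabilizer of a point $o$, and $\mathfrak g=\mathfrak k\oplus\mathfrak p$. The Killing form multiplied by $-1/(2\kappa)$ is an inner product on $\mathfrak g$ that extends the metric on $\mathfrak p=T_o\mathcal M$. The group $K$ acts irreducibly on $\mathfrak p$. We regard elements of $\mathfrak g$ as Killing fields. An orthonormal basis $(\xi_i)$ satisfies $\sum(\xi_iF)^2=|\nabla F|^2$ and $\sum\xi_i^2=\Delta$. For $x=g\cdot o$, let $\Pi_x$ be the orthogonal projection of $\mathfrak g$ onto $\operatorname{Ad}(g)\mathfrak p$.

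Let $\mathfrak a\subset\mathfrak p$ be maximal abelian. Sums and products over $\lambda$ run over the positive roots, whose multiplicities are $m_\lambda$. We have
$$\sum_\lambda m_\lambda\lambda(\theta)^2=\kappa|\theta|^2 .\tag{2.1}$$
The lattice $\Gamma=\{\theta\in\mathfrak a:\operatorname{Exp}_o\theta=o\}$ satisfies $d(o,\operatorname{Exp}_o\theta)=\operatorname{dist}(\theta,\Gamma)$. Let $\mathcal V$ be its Voronoi cell, and $\mathcal D$ the part of $\mathcal V$ in the closed positive chamber. Almost every $x$ lies in $K\cdot\operatorname{Exp}_o\theta$ for a unique $\theta=\theta(x)\in\mathcal D$, and $d(o,x)=|\theta|$. Under $\mu$, the density of $\theta$ is proportional to
$$D(\theta)=\prod_\lambda|\sin\lambda(\theta)|^{m_\lambda}.$$
The set $\mathcal D$ lies in the alcove $\{0\le\lambda\le\pi\text{ for all }\lambda\}$, and equals it when $\mathcal M$ is simply connected.

The lattice $\Gamma$ lies between the lattice $\Gamma_{\rm sc}$ of the universal cover and $\Gamma_{\rm ad}=\{\theta:\lambda(\theta)\in\pi\mathbb Z\text{ for all }\lambda\}$. The *center* $Z=\Gamma_{\rm ad}/\Gamma$ acts freely by isometries that commute with $G$. We write $d_Z(x,y)=\min_{z\in Z}d(x,zy)$.

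### 2.2 Classification

Our results are invariant under rescaling. Up to scale, only finitely many spaces have $m\le m_0$, where $m_0$ is a sufficiently large universal constant. We call these *small*, and scale them so that the longest root has length one. All other spaces are *large*, and belong to one of two types, with $b\in\{1,2,4\}$.

- **Type A.** Here $\mathfrak a=\{\theta\in\mathbb R^k:\sum\theta_j=0\}$. The roots $(\theta_i-\theta_j)/2$ have multiplicity $b$, and $\kappa=bk/4$. The lattice $\Gamma_{\rm sc}$ is $2\pi\mathbb Z^k\cap\mathfrak a$, and $\Gamma_{\rm ad}$ is the projection of $2\pi\mathbb Z^k$ onto $\mathfrak a$.
- **Type BC**, which includes B, C and D. Here $\mathfrak a=\mathbb R^k$. The roots $(\theta_i\pm\theta_j)/2$, $\theta_j/2$ and $\theta_j$ have multiplicities $b$, $p\ge0$ and $q\in\{0,1,2,3\}$, and $\kappa\asymp k+p$. Put $\Gamma_{\rm st}=2\pi\mathbb Z^k$. Then $\Gamma_{\rm sc}=\Gamma_{\rm st}$ if $q>0$, and $\Gamma_{\rm sc}$ is the even sublattice of index two if $q=0$. Also $\Gamma_{\rm ad}=\Gamma_{\rm st}$ if $p>0$, and $\Gamma_{\rm ad}=\Gamma_{\rm st}+\mathbb Z(\pi,\dots,\pi)$ if $p=0$. When $\Gamma\subset\Gamma_{\rm st}$, let $d_{\rm st}$ be the distance in the quotient with lattice $\Gamma_{\rm st}$.

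In both types $m\asymp k\kappa$ and $r_0^2\asymp k$. All roots have length at most one, so distinct points of a $Z$-orbit are at least $\pi$ apart.

We use three terms.

- $\mathcal M$ is **intermediate** if it has type A and $\Gamma\ne\Gamma_{\rm sc},\Gamma_{\rm ad}$, or type BC and $\Gamma\ne\Gamma_{\rm sc},\Gamma_{\rm st},\Gamma_{\rm ad}$. The former are quotients of $SU(k)/SO(k)$, $SU(k)$ and $SU(2k)/Sp(k)$ by proper nontrivial subgroups of the center. The latter are the half-spin quotients, which occur for $p=q=0$ and even $k$.
- $\mathcal M$ is **regular** if it is small, or has type A, or has type BC with $p=0$ or $p\ge k$.
- $\mathcal M$ is **balanced** if it is large and either simply connected of type A, or of type BC with $p\le k$ and $\Gamma\subset\Gamma_{\rm st}$. Then $m\asymp k^2$, so $k$ is as large as we wish.

### 2.3 Equivariant maps

Let $\pi$ be an irreducible unitary representation of $G$ with a $K$-fixed unit vector $v$. Put $\Phi(g\cdot o)=\pi(g)v$. Then $\psi=\langle\Phi,v\rangle$ is a spherical function, and $\Delta\Phi=-\Lambda\Phi$ for some $\Lambda\ge0$. Since $K$ is irreducible on $\mathfrak p$, we have $|d\Phi(u)|^2=\Lambda|u|^2/m$. Hence
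$$2(1-\operatorname{Re}\psi(x))=|\Phi(x)-\Phi(o)|^2\le\Lambda\, d(o,x)^2/m.\tag{2.2}$$
Call a random point $Y$ *isotropic* if its law is invariant under all isometries that fix $o$. The $K$-fixed vectors are multiples of $v$, and the geodesic symmetry at $o$ conjugates $\psi$. So for isotropic $Y$,
$$\mathbb E\,\Phi(Y)=\big(\mathbb E\operatorname{Re}\psi(Y)\big)\,\Phi(o).\tag{2.3}$$
Any equivariant map into a finite-dimensional unitary representation is an orthogonal sum of multiples of such maps, which we call its *components*. We need two examples.

**The adjoint map** is $\Phi^{\rm ad}(x)=\Pi_x/\sqrt{2m}$. It is constant on $Z$-orbits, so its components satisfy (2.2) with $d_Z$ in place of $d$. They have $\Lambda\le8\kappa$, because the Casimir operator equals $2\kappa$ on $\mathfrak g$ and is therefore at most $8\kappa$ on $\mathfrak g\otimes\mathfrak g$. Put
$$\sigma(x,y)=|\Phi^{\rm ad}(x)-\Phi^{\rm ad}(y)|^2=1-\frac{\operatorname{tr}\Pi_x\Pi_y}m,\qquad \sigma(o,\operatorname{Exp}_o\theta)=\frac1m\sum_\lambda m_\lambda\sin^2\lambda(\theta).$$

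**Lemma 2.1.** *We have $\sigma\le d_Z^2/r_0^2$. If $\mathcal M$ is regular, then also $\sigma\gtrsim d_Z^2/r_0^2$.*

The proof is in Appendix A.1.

**The standard map** $\Phi^1$ is defined on large spaces with $\Gamma\subset2\pi\mathbb Z^k$. It comes from the spherical representation with highest weight $\theta_1$. Let $h=\sum_j\cos\theta_j$ and $\bar h=\int h\,d\mu$. The radial Laplacian $\Delta_{\mathfrak a}+\sum m_\lambda\cot\lambda(\theta)\,\partial_\lambda$ gives $\Delta h=-\Lambda_1(h-\bar h)$, where
$$\begin{aligned}&\Lambda_1=1-\tfrac1k+\tfrac b2(k-1),&&\bar h=0&&\text{in type A},\\&\Lambda_1=1+b(k-1)+\tfrac p2+q,&&\bar h=-\tfrac{pk}{2\Lambda_1}&&\text{in type BC}.\end{aligned}\tag{2.4}$$
Thus $\kappa\lesssim\Lambda_1\le8\kappa$. The spherical function is $\psi_1=k^{-1}\sum_je^{i\theta_j}$ in type A, and $\psi_1=(h-\bar h)/(k-\bar h)$ in type BC. In type BC it follows that
$$|\Phi^1(x)-\Phi^1(y)|^2\asymp d_{\rm st}(x,y)^2/r_0^2.\tag{2.5}$$

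## 3 Riemannian radial distributions

Let $P_\alpha$ have density $f_\alpha\propto e^{-\phi(d(\cdot,\alpha))}$ with respect to $\mu$.

**Condition 3.1.** The profile $\phi$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. Its derivative is positive and nondecreasing, and $\phi'(r)/r$ is nonincreasing.

Examples are $\beta r^a$ with $1\le a\le2$, and the Huber and $\log\cosh$ profiles, at every temperature. We assume Condition 3.1 in Sections 3 and 4 and in the Appendix. Define
$$r_*=\max\{r\le r_0:r\phi'(r)\le m\},\qquad L=\phi'(r_*),\qquad \varepsilon=\frac{r_*L}m\in(0,1].$$
Then
$$L\min(1,r/r_*)\le\phi'(r)\le L\max(1,r/r_*).\tag{3.1}$$
Unless stated otherwise, $X\sim P_o$, $f=f_o$ and $R=d(o,X)$. We write $\bar r=\mathbb E_\mu R$.

### 3.1 Concentration

**Lemma 3.2.** *Let $F$ be a $1$-Lipschitz function of $x$, or of $\theta(x)$. Under either $\mu$ or $P_o$,*
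$$\log\mathbb Ee^{t(F-\mathbb EF)}\le\frac{3t^2}{2\kappa}\quad(t\in\mathbb R),\qquad \operatorname{Var}F\le\frac3\kappa .$$
*Moreover, $r_0/4\le\bar r\le2r_0$ and $r_0/2\le\operatorname{diam}\mathcal M\le4r_0$.*

*Proof.* Under $P_o$, the vector $\operatorname{Log}_oX$ has a $K$-invariant density $e^{-U}$ on $\mathfrak p$. On $\mathfrak a$, the function $U$ is infinite outside $\mathcal V$, and inside it
$$U(\theta)=\phi(|\theta|)-\sum_\lambda m_\lambda\log\frac{\sin\lambda(\theta)}{\lambda(\theta)}+\text{const}.$$
For $\mu$, omit $\phi$. The second derivative of $-\log(\sin t/t)$ is at least $1/3$ on $(-\pi,\pi)$. By (2.1), $U-\kappa|\cdot|^2/6$ is convex on $\mathfrak a$. A $K$-invariant function on $\mathfrak p$ is convex if its restriction to $\mathfrak a$ is convex (Lewis, 2000). So $\operatorname{Log}_oX$ is $\kappa/3$-strongly log-concave, and its $1$-Lipschitz functions obey the stated bounds (Bakry, Gentil and Ledoux, 2014). Both $\operatorname{Exp}_o$ and the map from $\mathfrak p$ to the positive chamber are $1$-Lipschitz. This proves the first claim.

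Since $\operatorname{Log}_oX$ is centered, $\mathbb E_\mu R^2\le3r_0^2$. A nonconstant component of $\Phi^{\rm ad}$ has $\int\psi\,d\mu=0$, so (2.2) gives $\mathbb E_\mu R^2\ge r_0^2/4$. Finally, $\operatorname{diam}\mathcal M\le2\bar r$ by homogeneity and the triangle inequality. ∎

**Lemma 3.3.** *We have $\mathbb ER^2\lesssim r_*^2$ and $\mathbb E\phi'(R)^2\lesssim L^2$.*

*Proof.* If $r_*=r_0$, the first bound follows from Lemma 3.2. Otherwise $r_*L=m$. By the Bishop–Gromov theorem, the density of $R$ is $r^{m-1}e^{-\phi(r)}$ times a nonincreasing function. For $r\ge2r_*$, the logarithmic derivative of $r^{m-1}e^{-\phi(r)}$ is at most $-m/(2r_*)\le-1/r_*$. Hence $\mathbb P(R\ge(2+t)r_*)\le e^{-t}$. The second bound follows from the first and (3.1). ∎

We call the model *concentrated* if $\mathbb ER^2\le r_0^2/8$, and *dispersed* otherwise. In the dispersed case $r_*\asymp r_0$ by Lemma 3.3. Then, for $0<r\le\operatorname{diam}\mathcal M$,
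$$\frac{Lr}{4r_0}\le\phi'(r)\lesssim L,\qquad L\asymp\varepsilon\kappa r_0,\qquad \operatorname{Ent}(f)\lesssim Lr_0\lesssim m.\tag{3.2}$$

### 3.2 Identifiability

The next inequality needs no monotonicity or convexity.

**Theorem 3.4.** *Let $u$ be a positive, continuous, $K$-invariant probability density, and put $u_{g\cdot o}=u\circ g^{-1}$. For every $y\in\mathcal M$,*
$$D_{\rm KL}(u_y\,\|\,u)\ge\sigma(o,y)\operatorname{Ent}(u).$$

*Proof.* Put $\mathcal Tu=\int_Ku_{g\cdot y}\,dg$ and $\mathcal I(u)=\int|\nabla u|^2/u\,d\mu$.

Suppose first that $u$ is smooth. The nonnegative quadratic form $\xi\mapsto\int(\xi u_y)^2/u_y\,d\mu$ on $\mathfrak g$ has trace $\mathcal I(u)$. It is invariant under the stabilizer of $y$, and it vanishes on the Lie algebra of that stabilizer. By irreducibility, it equals $\mathcal I(u)|\Pi_y\xi|^2/m$.

The fields in $\mathfrak k$ annihilate $\mathcal Tu$. Let $\xi_1,\dots,\xi_m$ be an orthonormal basis of $\mathfrak p$. Convexity of $(s,t)\mapsto s^2/t$ gives
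$$\mathcal I(\mathcal Tu)=\sum_{i=1}^m\int\frac{(\xi_i\mathcal Tu)^2}{\mathcal Tu}\,d\mu\le\frac{\mathcal I(u)}m\int_K\sum_{i=1}^m|\Pi_{g\cdot y}\xi_i|^2\,dg=(1-\sigma(o,y))\,\mathcal I(u).$$

The heat semigroup $H_t=e^{t\Delta}$ commutes with $\mathcal T$, and $\operatorname{Ent}(u)=\int_0^\infty\mathcal I(H_tu)\,dt$. So $\operatorname{Ent}(\mathcal Tu)\le(1-\sigma(o,y))\operatorname{Ent}(u)$ for every $u$ as in the statement. Since $\log u$ is $K$-invariant, Gibbs' inequality gives
$$D_{\rm KL}(u_y\|u)=\operatorname{Ent}(u)-\int\mathcal Tu\,\log u\,d\mu\ge\operatorname{Ent}(u)-\operatorname{Ent}(\mathcal Tu).\qquad∎$$

### 3.3 Entropy estimates

To apply Theorem 3.4 we need a lower bound on $\operatorname{Ent}(f)$. Lemma 3.2 gives $\mu(R\le\bar r-s)\le e^{-\kappa s^2/6}$. The following converse is proved in Appendix A.3.

**Theorem 3.5.** *For $0\le s\le cr_0$, we have $\mu(R\le\bar r-s)\ge e^{-C(1+\kappa s^2)}$.*

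**Proposition 3.6.** *In the dispersed case, $\operatorname{Ent}(f)\gtrsim L^2/\kappa$.*

*Proof.* The function $F=R^2/r_0$ is $8$-Lipschitz. Let $\Psi(t)=\log\mathbb E_\mu e^{-t(F-\mathbb E_\mu F)}$, and fix $t=L/8\lesssim\kappa r_0$. Since $\bar r\ge r_0/4$, Theorem 3.5 gives
$$\mu(F\le\mathbb E_\mu F-s/4)\ge e^{-C(1+\kappa s^2)},\qquad 0\le s\le cr_0.$$
Take $s=c't/\kappa$ with $c'$ small. This yields $\Psi(t)\ge c''t^2/\kappa-C$. Taking $s=c/\sqrt\kappa$ instead, and using $e^x\ge1+x+x_+^2/2$, yields $e^{\Psi(t)}\ge1+c''t^2/\kappa$. Together these give $\Psi(t)\gtrsim t^2/\kappa$.

By (3.2), $\phi(r)-tr^2/r_0$ is nondecreasing. So $F$ is stochastically smaller under $P_o$ than under the law proportional to $e^{-tF}\mu$. Hence
$$\mathbb E_\mu F-\mathbb EF\ge\Psi'(t)\ge\Psi(t)/t\gtrsim L/\kappa .$$
Lemma 3.2 and the Donsker–Varadhan inequality give $\operatorname{Ent}(f)\gtrsim\kappa(\mathbb E_\mu F-\mathbb EF)^2$. ∎

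## 4 Parameter estimation

Our target is the mean squared error
$$\delta^2=\frac{m^2}{nL^2}=\frac{r_*^2}{n\varepsilon^2}.$$
The base point is arbitrary, so we analyze each estimator at $\alpha=o$.

### 4.1 Extrinsic means

**Lemma 4.1.** *Let $\Phi$ be an equivariant map, and let $Y_1,\dots,Y_J$ be independent copies of an isotropic point $Y$. Suppose that $\mathbb E\operatorname{Re}\psi(Y)\ge a>0$ for every component of $\Phi$. Put $\bar\Phi=J^{-1}\sum\Phi(Y_j)$, and let $\hat y$ maximize $\operatorname{Re}\langle\bar\Phi,\Phi(y)\rangle$. Then*
$$\mathbb E|\Phi(\hat y)-\Phi(o)|^2\le\frac4{Ja^2}\,\mathbb E|\Phi(Y)-\Phi(o)|^2 .$$

*Proof.* Apply (2.3) to each component, and then use the definition of $\hat y$:
$$\tfrac a2|\Phi(\hat y)-\Phi(o)|^2\le\operatorname{Re}\langle\mathbb E\bar\Phi,\Phi(o)-\Phi(\hat y)\rangle\le|\bar\Phi-\mathbb E\bar\Phi|\,|\Phi(\hat y)-\Phi(o)|.$$
Cancel one factor, square, and take expectations. ∎

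On balanced spaces the raw data can be averaged, because of the following bound, proved in Appendix A.4.

**Lemma 4.2.** *If $\mathcal M$ is balanced, then $\mathbb E\operatorname{Re}\psi_1(X)\gtrsim\varepsilon$.*

### 4.2 Smoothed maximum likelihood estimation

**Proposition 4.3.** *Let $\mathcal M$ be regular and the model dispersed. From $n_0\lesssim\varepsilon^{-2}$ samples one can compute an isotropic estimator $Y$ with $\mathbb E\,d_Z(Y,o)^2\le r_0^2/8$.*

*Proof.* Let $\ell(y)=n_0^{-1}\sum_{i\le n_0}\phi(d(X_i,y))$ and $\bar\ell=\mathbb E\ell$. Let $Y$ minimize $H_t\ell$, where $t=\eta/\kappa$ and $\eta\in(0,1)$. To make $Y$ isotropic, apply a Haar-random isometry to the data, select a minimizer, and map it back. Put $W=\bar\ell-\ell$. Then
$$\mathbb E\,H_t\bar\ell(Y)\le H_t\bar\ell(o)+\mathbb E\sup_yH_tW(y).\tag{4.1}$$

*Fluctuation.* Let $\rho_t$ be the heat kernel density. The logarithmic Sobolev inequality and the integrated Li–Yau inequality (Bakry, Gentil and Ledoux, 2014) give
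$$\operatorname{Ent}(\rho_t)\le\frac{\mathcal I(\rho_t)}{2\kappa}\le\frac{m}{4\kappa t}=\frac m{4\eta}.$$
By Donsker–Varadhan, $sH_tW(y)\le\operatorname{Ent}(\rho_t)+\log\int e^{sW}d\mu$ for all $y$ and all $s>0$. Lemma 3.2 and (3.2) give $\log\mathbb Ee^{sW(y)}\lesssim s^2L^2/(\kappa n_0)$. Optimizing over $s$,
$$\mathbb E\sup_yH_tW(y)\lesssim L\sqrt{\frac m{\eta\kappa n_0}}\asymp\frac{L^2}\kappa\cdot\frac1{\varepsilon\sqrt{\eta n_0}}.$$

*Bias.* Write $\phi_o=\phi(d(o,\cdot))$. Any two points are exchanged by an isometry, so $H_t\bar\ell(o)=\int(H_t\phi_o)f\,d\mu$. The heat flow does not increase Lipschitz constants. Therefore
$$H_t\bar\ell(o)-\bar\ell(o)=-\int_0^t\!\!\int\langle\nabla H_s\phi_o,\nabla f\rangle\,d\mu\,ds\lesssim tL\,\mathbb E\phi'(R)\lesssim\frac{\eta L^2}\kappa .$$

*Growth.* By Theorem 3.4 and Proposition 3.6,
$$\bar\ell(y)-\bar\ell(o)=D_{\rm KL}(P_o\|P_y)\gtrsim\sigma(o,y)L^2/\kappa .$$
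Let $B$ follow the heat kernel started at $y$. Laplacian comparison gives $\mathbb E\,d(y,B)^2\le2mt$, so $\mathbb E\sigma(y,B)\le2\eta$. Since $\sqrt\sigma$ satisfies the triangle inequality, $\mathbb E\sigma(o,B)\ge\sigma(o,y)/2-2\eta$.

Insert the three bounds in (4.1) to get $\mathbb E\sigma(o,Y)\lesssim\eta+1/(\varepsilon\sqrt{\eta n_0})$. Take $n_0=\lceil\eta^{-3}\varepsilon^{-2}\rceil$ with $\eta$ a small universal constant, and apply Lemma 2.1. ∎

### 4.3 Rates of convergence

**Theorem 4.4.** *For every $\mathcal M$ and every $n\ge1$, some estimator satisfies $\sup_\alpha\mathbb E\,d_Z(\hat\alpha,\alpha)^2\lesssim\delta^2$. If $\mathcal M$ is not intermediate, the same holds with $d$ in place of $d_Z$.*

*Proof.* Suppose first that $\mathcal M$ is regular. We apply Lemma 4.1 to $\Phi^{\rm ad}$. By (2.2), we may take $a=1/2$ whenever $\mathbb E\,d_Z(Y,o)^2\le r_0^2/8$. Lemma 2.1 then gives
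$$\mathbb E\,d_Z(\hat y,o)^2\lesssim J^{-1}\,\mathbb E\,d_Z(Y,o)^2 .$$
In the concentrated case take $Y_j=X_j$, and use Lemma 3.3. In the dispersed case with $n\ge n_0$, apply Proposition 4.3 to $J=\lfloor n/n_0\rfloor\gtrsim n\varepsilon^2$ disjoint batches. In the dispersed case with $n<n_0$, we have $\delta\gtrsim r_0$, so any estimator will do.

Suppose next that $\mathcal M$ is balanced of type BC. Apply Lemma 4.1 to $\Phi^1$ and $Y_j=X_j$. Lemmas 4.2 and 3.3, together with (2.5), give $\mathbb E\,d_{\rm st}(\hat y,o)^2\lesssim r_*^2/(n\varepsilon^2)=\delta^2$.

Every space falls under one of these two cases, so the first claim is proved. We have also reached the rate in $d_{\rm st}$ on every large space of type BC with $\Gamma\subset\Gamma_{\rm st}$, since $d_{\rm st}=d_Z$ when $p>0$. This proves the second claim for large spaces with $\Gamma=\Gamma_{\rm ad}$ or $\Gamma=\Gamma_{\rm st}$. There remain the small spaces, the simply connected spaces of type A, and the simply connected spaces of type BC with $q=0$. For these, Appendix B selects a point of the orbit with error $O(\delta)$ in root mean square. ∎

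## 5 Minimax lower bounds for parameter estimation rates

The lower bound tests the posterior against a smooth function of the parameter. The cut locus and the fundamental group therefore play no role.

**Theorem 5.1.** *Let $\phi$ be any Lipschitz profile on $[0,\operatorname{diam}\mathcal M]$, and put $I=\mathbb E\phi'(R)^2$. For every $\mathcal M$, every $n\ge1$ and every estimator,*
$$\sup_\alpha\mathbb E\,d_Z(\hat\alpha,\alpha)\ge\frac{m-1}{\sqrt{nI}+2\sqrt{\kappa m}}.$$

*Proof.* Draw $\alpha$ from $\mu$, and let $\varpi$ be the posterior density. Given $\alpha$, the score $\nabla\log\varpi(\alpha)$ is a sum of $n$ independent centered vectors, each with second moment $I$. So $\mathbb E|\nabla\log\varpi(\alpha)|\le\sqrt{nI}$.

Let $\Phi$ be a nonconstant component of $\Phi^{\rm ad}$, so that $0<\Lambda\le8\kappa$. For $\tau\ge0$, put $V_\tau(\alpha)=(|\Phi(\alpha)-\Phi(\hat\alpha)|^2+\tau)^{1/2}$. We have $\Delta(V_0^2/2)=\Lambda(1-V_0^2/2)$. Hence, for $\tau>0$,
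$$|\nabla V_\tau|^2\le\frac\Lambda m,\qquad \Delta V_\tau=\frac{\Lambda(1-V_0^2/2)-|\nabla V_\tau|^2}{V_\tau}\ge\Lambda\Big(\frac{1-1/m}{V_\tau}-\frac{V_0}2\Big).$$
Integration by parts against $\varpi$ gives $\mathbb E\Delta V_\tau\le\sqrt{\Lambda nI/m}$.

Let $\varrho=\mathbb E\,d_Z(\hat\alpha,\alpha)$. By (2.2), $\mathbb EV_0\le\varrho\sqrt{\Lambda/m}$. Apply Jensen's inequality to $1/V_\tau$ and let $\tau\to0$. This gives
$$m-1\le\varrho\sqrt{nI}+\Lambda\varrho^2/2\le\varrho\big(\sqrt{nI}+4\kappa\varrho\big).$$
If $\varrho\le r_0/2$, then $4\kappa\varrho\le2\sqrt{\kappa m}$ and the claim follows. If $\varrho>r_0/2$, it is immediate. ∎

## 6 Model complexity

Let $\mathcal R_n(\phi)=\inf_{\hat\alpha}\sup_\alpha\mathbb E\,d(\hat\alpha,\alpha)$. Let $\mathcal R_n^Z(\phi)$ be the same quantity with $d_Z$ in place of $d$.

**Theorem 6.1.** *For every compact irreducible symmetric space, every $\phi$ satisfying Condition 3.1, and every $n\ge1$,*
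$$\mathcal R^Z_n(\phi)\asymp\min\Big\{\sqrt{\frac m\kappa},\ \frac m{\phi'(r_*)\sqrt n}\Big\}.$$
*If $\mathcal M$ is not intermediate, the same formula holds for $\mathcal R_n(\phi)$. Both statements also hold for the root mean squared risk.*

*Proof.* For the upper bounds, use Theorem 4.4 and $\operatorname{diam}\mathcal M\le4r_0$. For the lower bounds, use Theorem 5.1, Lemma 3.3 and $d_Z\le d$. ∎

**Remark 6.2.** Letting $n\to\infty$ in Theorems 4.4 and 5.1 gives $I\gtrsim L^2$, so $I\asymp L^2$ by Lemma 3.3. The Fisher information per direction is $I/m$. Up to a universal factor, then, the asymptotic Cramér–Rao error $m/\sqrt{nI}$ is attained as soon as it falls below the diameter.

**Corollary 6.3.** *If $\mathcal M$ is not intermediate, then for all $\beta>0$ and $n\ge1$,*
$$\mathcal R_n(\beta r^2)^2\asymp\min\Big\{\frac m\kappa,\frac{m(\beta+\kappa)}{n\beta^2}\Big\},\qquad \mathcal R_n(\beta r)^2\asymp\min\Big\{\frac m\kappa,\frac{m^2}{n\beta^2}\Big\}.$$

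*Proof.* For the Gaussian, $r_*^2=\min\{m/\kappa,m/(2\beta)\}$ and $L=2\beta r_*$. For the Laplacian, $L=\beta$. ∎

**Example 6.4.** With the usual metrics and $N\ge5$, the Gaussian rates are as follows.

| Space | $m$ | $\kappa$ | $\mathcal R_n^2$ |
|---|---|---|---|
| $\mathbb S^N$, $\mathbb{RP}^N$, $\mathbb{CP}^N$ | $\asymp N$ | $\asymp N$ | $\min\{1,\ N(\beta+N)/(n\beta^2)\}$ |
| Real or complex $\mathrm{Gr}(k,N)$, $k\le N/2$ | $\asymp kN$ | $\asymp N$ | $\min\{k,\ kN(\beta+N)/(n\beta^2)\}$ |
| $SO(N)$, $\mathrm{Spin}(N)$, $SU(N)$, $Sp(N)$ | $\asymp N^2$ | $\asymp N$ | $\min\{N,\ N^2(\beta+N)/(n\beta^2)\}$ |

Below the diameter, curvature multiplies the Euclidean squared risk $m/(n\beta)$ by $1+\kappa/\beta$.

## 7 Conclusion

On compact irreducible symmetric spaces, the dimension and the Ricci curvature determine the model complexity of the radial distributions considered here. Three questions are not settled by our proofs.

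- For large intermediate quotients, the upper bound is proved only modulo the center.
- Our estimator is not the MLE. We do not know whether the MLE attains the same rate with universal constants.
- The upper bound excludes nonconvex profiles and profiles that grow faster than $r^2$, although Theorem 5.1 covers them.

# Appendix

## A Technical proofs for Sections 2–4

### A.1 Proof of Lemma 2.1

The upper bound follows from (2.1) and periodicity under $\Gamma_{\rm ad}$. The function $\sigma(o,\operatorname{Exp}_o\theta)$ vanishes only on $\Gamma_{\rm ad}$, and its Hessian there is nondegenerate. Compactness therefore gives the lower bound on the finitely many small spaces.

In type A, some index $l$ satisfies
$$\sum_i\sin^2\frac{\theta_i-\theta_l}2\le\frac2k\sum_{i<j}\sin^2\frac{\theta_i-\theta_j}2 .$$
The left side is at least $\operatorname{dist}(\theta,\Gamma_{\rm ad})^2/\pi^2$, and the right side is of order $r_0^2\sigma$.

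In type BC with $p\ge k$, the roots $\theta_j/2$ alone suffice, because $p\asymp\kappa$. If $p=0$, the roots $(\theta_i\pm\theta_j)/2$ contribute $b/m$ times
$$\sum_{i<j}(1-\cos\theta_i\cos\theta_j)\ge\frac{k-1}{2k}(k^2-h^2)\ge\frac{k-1}2(k-|h|)\gtrsim k\operatorname{dist}(\theta,\Gamma_{\rm ad})^2.\qquad∎$$

### A.2 The angles are spread out

Put $S=\sum_j\theta_j\sin\theta_j=-\langle\theta,\nabla h\rangle$ and $Q=\sum_j\sin^2\theta_j\ge|\nabla h|^2$.

**Lemma A.1.** *Let $\mathcal M$ be balanced. Under $\mu$, and under $P_o$ in the dispersed case, $\mathbb ES\gtrsim k$ and $\mathbb ES_-\lesssim\sqrt k$.*

*Proof.* The mean of $\log|\sin\lambda|$ over the torus $\mathfrak a/\Gamma$ is $-\log2$. Jensen's inequality thus gives $\mathbb E_\mu D^{-1}\le2^m$. By Donsker–Varadhan and (3.2), $\mathbb E\log(1/D)\lesssim k^2$. Since $D\le1$, we have $\log(1/D)\le Ck^2$ with probability at least $1/2$.

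Suppose that $Q<\eta k$. Then at least $k/4$ of the angles lie within $3\sqrt\eta$ of the same point, $0$ or $\pi$, modulo $2\pi$. The roots $(\theta_i-\theta_j)/2$ among them force $\log(1/D)\ge ck^2\log(1/(3\sqrt\eta))$. For a small universal $\eta$ this exceeds $Ck^2$. Hence $\mathbb EQ\ge\eta k/2$.

As $k$ is large, it remains to show that $\mathbb E(Q-S)_+\lesssim\sqrt k$. Note that $t\sin t\ge\sin^2t$ for $|t|\le\pi$. In type BC, at most one coordinate of $\theta\in\mathcal D$ exceeds $\pi$ in modulus, and it is at most $2\pi$. So $Q-S\le1+2\pi$.

In type A, the mean $\bar\theta=\mathbb E\theta$ lies in the alcove $\{\theta_1\ge\dots\ge\theta_k\ge\theta_1-2\pi\}$. The geodesic symmetry gives $\bar\theta_1=-\bar\theta_k$. Thus all $|\bar\theta_j|\le\pi$, and $Q-S\le0$ at $\bar\theta$. The function $Q-S$ is $C\sqrt k$-Lipschitz on the alcove, and $\mathbb E|\theta-\bar\theta|^2\le3k/\kappa\lesssim1$ by Lemma 3.2. ∎

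### A.3 Proof of Theorem 3.5

For small spaces take $c\le1/8$. Then $\bar r-s\ge r_0/8$, and the claim is immediate. Let $\mathcal M$ be large. All expectations in this proof are under $\mu$.

**Step 1: it suffices to treat $\Gamma_{\rm sc}$ in type A and $\Gamma_{\rm st}$ in type BC.** Regard the distance $R_\Gamma$ of each quotient as a function on the universal cover, with mean $\bar r_\Gamma$. Clearly $R_\Gamma\le R_{\rm sc}$. We claim that
$$0\le\bar r_{\rm sc}-\bar r_\Gamma\lesssim\kappa^{-1/2}.\tag{A.1}$$

In type BC, $R_\Gamma$ is the minimum of at most four variables distributed as $R_{\rm sc}$. So (A.1) follows from Lemma 3.2, and also $\mu(R_\Gamma\le r)\le4\mu(R_{\rm sc}\le r)$.

In type A, let $[t]\in(-\pi,\pi]$ denote $t$ modulo $2\pi$. For $\theta$ in the alcove, put
$$E(t)=\sum_j[\theta_j-t]^2=\frac{k\pi^2}3+4\sum_{l\ge1}\frac{(-1)^l}{l^2}\operatorname{Re}(e^{-ilt}s_l),\qquad s_l=\sum_je^{il\theta_j}.$$
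Then $R_\Gamma^2\ge\min E$. Since $\sum\theta_j=0$, we also have $R_{\rm sc}^2\le\sum(\theta_j-\theta_1+\pi)^2=E(\theta_1-\pi)$. Therefore
$$R_{\rm sc}^2-R_\Gamma^2\le8\sum_{l\ge1}|s_l|/l^2 .$$
After a uniform rotation, the angles form Dyson's circular ensemble with parameter $b$. For this ensemble $\mathbb E|s_l|^2\le8l$ when $l\le k/2$ (Jiang and Matsumoto, 2015, Corollary 2(a)). For larger $l$, use $|s_l|\le k$. We get $\mathbb ER_{\rm sc}^2-\mathbb ER_\Gamma^2\lesssim1$. By Lemma 3.2, $\bar r_{\rm sc}^2-\bar r_\Gamma^2\lesssim1$, and (A.1) follows because $\bar r_{\rm sc}\asymp\sqrt\kappa$.

Replacing $s$ by $s+C\kappa^{-1/2}=s+Cr_0/\sqrt m$ changes only the constants in the theorem, as $m>m_0$. This proves the reduction.

**Step 2: reduction to a transport.** For each $0<t\le c$ we will construct a $C$-Lipschitz map $\Theta_t:\mathcal D\to\mathcal D$ with
$$D_{\rm KL}\big(\operatorname{law}\Theta_t(\theta)\,\|\,\operatorname{law}\theta\big)\lesssim mt^2,\qquad \mathbb E|\theta|^2-\mathbb E|\Theta_t(\theta)|^2\gtrsim tk.\tag{A.2}$$
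Given (A.2), Lemma 3.2 yields $\mathbb E|\Theta_t|\le\bar r-ct\sqrt k+C\kappa^{-1/2}$ and $\operatorname{Var}|\Theta_t|\lesssim1/\kappa$. Take $t=C'(s+\kappa^{-1/2})/\sqrt k$ with $C'$ large. By Chebyshev's inequality, $|\Theta_t|\le\bar r-s$ with probability at least $1/2$. Any two laws and any event satisfy $\nu(A)\log(1/\nu'(A))\le D_{\rm KL}(\nu\|\nu')+\log2$. Since $mt^2\lesssim1+\kappa s^2$, the theorem follows.

**Step 3: the gradient flow.** Let $\theta(\tau)$ solve $\dot\theta=\nabla h$ in $\mathfrak a$, with $\theta(0)=\theta$. The flow preserves $\mathcal D$, because $h$ is invariant under reflection in each wall of $\mathcal D$. For $\tau\le1$ it is $e$-Lipschitz, and it multiplies $|\nabla h|$ by at most $e$. The divergence of $\nabla h$ with respect to $D(\theta)\,d\theta$ is $\Delta h$. So the divergence in (A.2), for the flow at time $\tau\le1$, equals
$$-\mathbb E\int_0^\tau\Delta h(\theta(u))\,du=\Lambda_1\,\mathbb E\int_0^\tau\big(h(\theta(u))-h(\theta)\big)\,du\lesssim\kappa\tau^2\,\mathbb EQ.\tag{A.3}$$
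Also $\frac d{d\tau}|\theta|^2=-2S$.

If $\mathcal M$ is balanced, then $Q\le k$, $\mathbb ES\gtrsim k$ by Lemma A.1, and $|dS/d\tau|\lesssim k$. So the flow at time $\tau=t\le c$ satisfies (A.2).

**Step 4: type BC with $p>k$.** Put $\omega=\sqrt{k/\kappa}$ and $v_j=\cos^2(\theta_j/2)$. In random order, the $v_j$ have density proportional to
$$\prod_jv_j^{(q-1)/2}(1-v_j)^{(p+q-1)/2}\prod_{i<j}|v_i-v_j|^b .$$
Let $a_1=\mathbb Ev_1$ and $a_2=\mathbb Ev_1^2$. By (2.4), $a_1=(1+\bar h/k)/2\asymp\omega^2$. Following Aomoto (1987), multiply the density by $v_1^2(1-v_1)$, differentiate in $v_1$, and integrate. After symmetrization this gives
$$\Big(\frac{q+3}2+b(k-1)\Big)(a_1-a_2)=\frac{p+q+1}2\,a_2+\frac{b(k-1)}2\,\mathbb Ev_1v_2 ,$$
where the last term is absent if $k=1$. Hence $a_2\le8ka_1/(8k+p)$. It follows that $a_2\lesssim\omega^4$ and $a_1-a_2\ge a_1/9$.

Since $\theta_j\sin\theta_j\ge4\sqrt{v_j}(1-v_j)$, Hölder's inequality gives
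$$\mathbb ES\ge4k\,(a_1-a_2)^{3/2}a_2^{-1/2}\gtrsim k\omega,\qquad\text{while}\qquad\mathbb EQ\le4ka_1\lesssim k\omega^2 .$$
Up to time $1$, the flow changes each $\theta_j\sin\theta_j$ by a factor of at most $e^2$. So for $t\le\omega$, the flow at time $\tau=t/\omega$ satisfies (A.2), by (A.3).

For $\omega<t\le1/2$, take $\Theta_t(\theta)=(1-t)\theta$. The second part of (A.2) is clear. The divergence equals
$$k\log\frac1{1-t}+\sum_\lambda m_\lambda\,\mathbb E\log\frac{\sin\lambda(\theta)}{\sin((1-t)\lambda(\theta))}.$$
The sine is concave on $[0,\pi]$, so each logarithm is at most $2t$. Thus the terms other than the roots $\theta_j/2$ total $O(k^2t)=O(m\omega^2t)$. For $\lambda=\theta_j/2\le\pi/2$, the logarithm is at most $t\lambda\cot((1-t)\lambda)\lesssim t(\sqrt{v_j}+t)$. These roots contribute $O(pkt(\omega+t))$. Both contributions are $O(mt^2)$. ∎

### A.4 Proof of Lemma 4.2

In the concentrated case, (2.2) gives $\mathbb E\operatorname{Re}\psi_1\ge1/2$. In the dispersed case, integrate by parts on $\mathcal M$ against the Lipschitz density $f$:
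$$\Lambda_1\,\mathbb E(h-\bar h)=\int\langle\nabla h,\nabla f\rangle\,d\mu=\mathbb E\Big[\frac{\phi'(R)}R\,S\Big].$$
Since $|S|\le R^2$, we have $S_-/R\le\sqrt{S_-}$. By (3.2) and Lemma A.1, the right side is at least
$$\frac L{4r_0}\,\mathbb ES_+-CL\,\mathbb E\sqrt{S_-}\ge cL\sqrt k-CLk^{1/4}\gtrsim L\sqrt k .$$
So $\mathbb E(h-\bar h)\gtrsim\varepsilon k$. In both types, $\operatorname{Re}\psi_1=(h-\bar h)/(k-\bar h)$ and $k\le k-\bar h\le2k$. ∎

## B Resolving the center

We finish the proof of Theorem 4.4. For $n=1$, use $\hat\alpha=X_1$ and Lemma 3.3.

For $n\ge2$, split the sample into two nearly equal parts. The first part gives an estimate as in Section 4.3. Its $Z$-orbit is our set of *candidates*, except in Case 4, where we use its orbit under $\Gamma_{\rm st}/\Gamma_{\rm sc}$. Let $y$ be the candidate nearest to $o$, and put $u=d(o,y)$. Then $\mathbb Eu^2\lesssim\delta^2$.

We condition on the first part and use the second, whose size we again call $n$, to select a candidate $\hat\alpha$. It suffices to show that $\mathbb E\,d(\hat\alpha,y)^2\lesssim\delta^2$.

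**Case 1: $\mathbb ER\le\pi/4$.** Choose the candidate that minimizes $\sum_id(X_i,\cdot)$. With $\bar R=n^{-1}\sum d(X_i,o)$, we have $d(\hat\alpha,y)\le2(\bar R+u)$. If $\hat\alpha\ne y$, then $d(\hat\alpha,y)\ge\pi$, and so $\bar R-\mathbb ER+u\ge\pi/4\ge\mathbb ER$. Therefore $d(\hat\alpha,y)\le4(|\bar R-\mathbb ER|+u)$ always holds. Lemma 3.3 gives the claim.

From now on $\mathbb ER>\pi/4$. Then $r_*\gtrsim1$ and $L\lesssim m$.

**Case 2: $\mathcal M$ is small.** Here $m\asymp r_*\asymp r_0\asymp1$ and $L\lesssim1$. By (3.1), $Lr\lesssim\phi'(r)\lesssim L$ up to the diameter. So $f\asymp1$ and $|f-1|\lesssim L$.

Each observation votes for its nearest candidate, and we take the winner. Let $\mathcal C(x)$ be the Dirichlet cell of $x$ in its $Z$-orbit. Every such cell has $\mu$-measure $1/|Z|$. For $z\neq1$,
$$P_o(\mathcal C(o))-P_o(\mathcal C(zo))=\int_{\mathcal C(o)}(f_o-f_{z^{-1}o})\,d\mu\gtrsim L\int_{\mathcal C(o)}\big(d(x,z^{-1}o)^2-d(x,o)^2\big)\,d\mu\gtrsim L.$$
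For every $z\in Z$, we have $|P_o(\mathcal C(zy))-P_o(\mathcal C(zo))|\lesssim L\,\mu(\mathcal C(y)\triangle\mathcal C(o))$. The last measure tends to zero with $u$. So for $u\le c$, the candidate $y$ leads by a margin of at least $cL$. By Chebyshev's inequality, $\mathbb P(\hat\alpha\ne y)\lesssim1/(nL^2)+\mathbb P(u>c)\lesssim\delta^2$. The diameter is bounded, so the claim follows.

**Case 3: $\mathcal M$ is large and simply connected of type A.** The center consists of elements $z_j$, $|j|\le k/2$, with
$$\Phi^1(z_jx)=e^{2\pi ij/k}\Phi^1(x),\qquad d(x,z_jx)^2\le4\pi^2|j|.$$
Indeed, $z_j$ is represented by the projection onto $\mathfrak a$ of a vector with $|j|$ entries equal to $-2\pi\operatorname{sign}(j)$ and the others zero.

Let $\bar\Phi=n^{-1}\sum\Phi^1(X_i)$. Choose the candidate $x$ that minimizes $|\arg\langle\bar\Phi,\Phi^1(x)\rangle|$. Put $a=\mathbb E\operatorname{Re}\psi_1(X)\gtrsim\varepsilon$, and write
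$$\zeta=a^{-1}\langle\bar\Phi,\Phi^1(y)\rangle=\overline{\psi_1(y)}+\zeta_0 .$$
By (2.3), $\zeta_0$ is centered. By Lemma 3.2, $\mathbb E|\zeta_0|^2\lesssim\Lambda_1/(m\kappa na^2)\lesssim1/(k^2n\varepsilon^2)$. The angles of $y$ sum to zero, so $|\psi_1(y)-1|\le u^2/(2k)$.

If $\hat\alpha=z_jy$, then $2\pi|j|/k\le2|\arg\zeta|\le2\pi|\zeta-1|$. Thus $|j|\le u^2/2+k|\zeta_0|$. Since $j$ is an integer, $|j|\le u^2+4k^2|\zeta_0|^2$. Hence $\mathbb E\,d(\hat\alpha,y)^2\lesssim\delta^2+1/(n\varepsilon^2)\lesssim\delta^2$.

**Case 4: $\mathcal M$ is large and simply connected of type BC, with $q=0$.** Now $\mathcal M$ is the Grassmannian of oriented $k$-planes in $\mathbb R^N$, with principal angles $\theta_j/2$, or it is $\mathrm{Spin}(N)$, with rotation angles $\theta_j$. The candidates are $y$ and $-y$, at distance $2\pi$.

Let $w(x,x')$ be the inner product of $x$ and $x'$, viewed as unit Plücker vectors or as elements of the Clifford algebra. Then $w(x,-x')=-w(x,x')$ and $w(x,o)=\prod\cos(\theta_j/2)$. Each $X_i$ votes for the candidate $x'$ with $w(X_i,x')>0$. By Chebyshev's inequality, it suffices to prove that
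$$\mathbb E\operatorname{sign}w(X,y)\gtrsim L/m\qquad\text{whenever }u\le c,\tag{B.1}$$
for then $\mathbb P(\hat\alpha\ne y)\lesssim m^2/(nL^2)+\mathbb P(u>c)\lesssim\delta^2$.

Let $\Omega=\{w(\cdot,o)>0\}=\{\theta_1<\pi\}$. On $\Omega$ we have $d(x,-o)^2=R^2+4\pi(\pi-\theta_1)$. Let $B_0$ be the mass of the positive measure $(f_o-f_{-o})\mathbf 1_\Omega\,\mu$, and let $\nu$ be its normalization. Then
$$\mathbb E\operatorname{sign}w(X,y)=B_0\,\mathbb E_\nu\operatorname{sign}w(X,y).\tag{B.2}$$
We bound both factors through $T(x)=\sum_j\tan^2(\theta_j/2)$.

*(a) There is a universal $C_1$ such that $T\le C_1m$ with probability at least $7/8$, under each of $\mu(\cdot\mid\Omega)$, $P_o(\cdot\mid\Omega)$ and $\nu$.*

A uniform $k$-plane is the graph of $G_2G_1^{-1}$, where $G_1$ and $G_2$ are independent standard Gaussian matrices of sizes $k\times k$ and $(N-k)\times k$. So $\mathbb E[T\mid G_1]=(N-k)\|G_1^{-1}\|_F^2$. The $j$th smallest singular value of $G_1$ is below $jt/\sqrt k$ with probability at most $(Ct)^{j^2}$ (Szarek, 1991). Thus $\|G_1^{-1}\|_F^2\lesssim k/t^2$ outside an event of probability $O(t)$. Since $m=k(N-k)$, Markov's inequality proves (a) for $\mu$.

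For a Haar matrix in $SO(N)$, the angles have one-point intensity at most $Ck$ on $[0,\pi]$ (Meckes, 2019, Chapter 3). So $\theta_1>\pi-t/k$ with probability $O(t)$, and the integral of $T$ over the complementary event is $O(k^2/t)$. This proves (a) for $\mu$ on $\mathrm{Spin}(N)$.

Under $\mu(\cdot\mid\Omega)$, the ordered moduli $|\theta_j|$ have a log-supermodular density, because $\partial_i\partial_j\log|\cos\theta_i-\cos\theta_j|\ge0$ on $(0,\pi)^2$ off the diagonal. Increasing functions of them are therefore positively correlated (Karlin and Rinott, 1980). The function $T$ is increasing in the moduli, and $f_o$ is decreasing. By Condition 3.1, $\chi(s)=e^{-\phi(\sqrt s)}$ is decreasing and convex. Hence
$$f_o-f_{-o}\propto\chi(R^2)-\chi\big(R^2+4\pi(\pi-\theta_1)\big)$$
is also decreasing in the moduli. This proves (a) for the other two laws.

*(b) If $u\le c$, then $\mathbb E_\nu\operatorname{sign}w(X,y)\ge1/2$.*

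For $x,y\in\Omega$ there is an expansion
$$\frac{w(x,y)}{w(x,o)\,w(y,o)}=1+\sum_{j=1}^k\langle A_j(x),A_j(y)\rangle .$$
In the Grassmannian, $x$ is the graph of a matrix $A$, we take $A_j=\wedge^jA$, and the expansion is the Cauchy–Binet formula. In the spin group, $A_j\in\wedge^{2j}\mathbb R^N$ is the part of degree $2j$ of $x/w(x,o)$. In a suitable orthonormal frame, this element is $\prod_i(1+\tan(\theta_i/2)\,e_{2i-1}e_{2i})$.

In both cases $|A_j|^2$ is the $j$th elementary symmetric function of the numbers $\tan^2(\theta_i/2)$. So $|A_j|^2\le T^j/j!$. Given the moduli $|\theta_i|$, the law of $A_j(X)$ under $\nu$ is invariant under $O(N-k)\times O(k)$, or under $O(N)$. This group acts irreducibly on a space of dimension $\binom{N-k}j\binom kj$, or $\binom N{2j}$. Each dimension is at least $(m/(2j^2))^j$. Therefore
$$\mathbb E_\nu\big[\langle A_j(X),A_j(y)\rangle^2\,\big|\,|\theta_1|,\dots,|\theta_k|\big]\le\big(2e^2\,T(X)\,T(y)/m\big)^j .$$
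For $u\le1$ we have $T(y)\lesssim u^2$. If $T(X)\le C_1m$ and $u\le c$, the sum over $j$ has conditional $L^2$ norm at most $1/3$. Then $w(X,y)\le0$ has conditional probability at most $1/9$. Together with (a), this gives $\nu(w(\cdot,y)\le0)\le1/4$.

*(c) We have $B_0\gtrsim L/m$.*

Put $R'=d(X,-o)$. Then $B_0=\mathbb E\big[\mathbf 1_\Omega\,(1-e^{-(\phi(R')-\phi(R))})\big]$ and $P_o(\Omega)\ge1/2$. By (a) and Lemma 3.3, the bounds $T\le C_1m$ and $R\le Cr_*$ hold together with probability at least $3/4$, given $\Omega$. On this event $\pi-\theta_1\gtrsim m^{-1/2}$ and $R'\le R+2\pi\lesssim r_*$. Condition 3.1 and (3.1) give
$$\phi(R')-\phi(R)\ge\frac{\phi'(R')}{R'}\,2\pi(\pi-\theta_1)\gtrsim\frac L{r_*\sqrt m}\gtrsim\frac Lm ,$$
where the last step uses $r_*\le r_0\lesssim\sqrt m$. Since $L\lesssim m$, claim (c) follows.

Inserting (b) and (c) in (B.2) proves (B.1). This completes the proof of Theorem 4.4. ∎
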